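# Cycle Deals, Envy-Freeness and Distance to Pareto-Optimality in Fair Division of Indivisible Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** An allocation of indivisible goods can be improved by cycle deals, in which each participant hands a bundle to the next one. For $n$ agents with additive preferences, this paper determines how inefficient an envy-free allocation can be once no such deal is beneficial. Inefficiency is measured by the Pareto gap, the largest factor by which all utilities can be multiplied simultaneously. With no limit on the length of the cycles or the size of the bundles, the worst gap is $(1+o(1))(3n^2/2)^{1/3}$. The same formula holds for single-peaked preferences, while same order preferences give $(1+o(1))\sqrt{n\ln n}$. We also determine the worst gap of envy-free allocations, up to constant factors, at every level of the cycle-optimality hierarchy of Beynier et al. (2018). Finally, we show that for envy-free allocations, cycle deals among at most $N$ agents leave a worst gap of $\Theta(n/N+n^{2/3})$, whereas arbitrary deals among at most $N$ agents leave $\Theta(n/N)$.

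## 1. Introduction

Agents who have divided a set of indivisible objects may try to improve the outcome by trading. Reaching a Pareto-optimal allocation in this way can require very complex deals (Sandholm, 1998; Endriss et al., 2006). In practice only simple deals are allowed, and one would like to know how much efficiency this costs.

A natural class is that of *cycle deals*. Building on Brams and King (2005), Beynier et al. (2018) showed that an allocation can be produced by a picking sequence exactly when no cycle of single objects is strictly improving. They then defined a hierarchy of efficiency notions by allowing up to $N$ agents to pass up to $M$ objects each. Extending a result of Damamme et al. (2015), they proved that its single-object part collapses for single-peaked preferences. Their experiments suggest that envy-free allocations tend to be more efficient than the others. They left open the precise relation between cycle-optimality and Pareto-optimality, and proposed studying non-cyclic deals.

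For divisible goods, conditions under which small trades suffice for Pareto-optimality are classical (Feldman, 1973; Goldman and Starr, 1982). For indivisible goods, quantitative work has concentrated on the welfare lost by imposing fairness (Caragiannis et al., 2012; Bei et al., 2021), and on the existence of fair, approximately Pareto-optimal allocations (Mackenzie and Suzuki, 2026). For cycle-optimal allocations, the only multiplicative guarantee we know of is a factor $n$. It holds because some agent envies nobody when there is no envy cycle (Lipton et al., 2004; see also Celine and Suksompong, 2026, Lemma 3.2). Envy-freeness alone gives the same factor.

In this paper, we determine what the two properties guarantee together. The table gives the largest factor by which *every* agent can be improved, in the worst case over additive instances with any number of objects and over their **envy-free** allocations.

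| No improving deal among | General or single-peaked | Same order |
|---|---|---|
| all cycle deals | $(1+o(1))(3n^2/2)^{1/3}$ | $(1+o(1))\sqrt{n\ln n}$ |
| cycle deals with at most $N$ agents | $\Theta(n/N+n^{2/3})$ | $\Theta(n/N+\sqrt{n\ln n})$ |
| arbitrary deals with at most $N$ agents | $\Theta(n/N)$ | $\Theta(n/N)$ |

We first treat the top of the hierarchy (Section 3). We then give a tight bound in terms of $n$, $N$, $M$ and the number of objects, which covers picking sequences (Section 4). Domain restrictions come next (Section 5). Lastly, we show that the barrier at $n^{2/3}$ is due to the cyclic shape of the deals (Section 6).

## 2. Model and Definitions

There are $n\ge2$ agents and $m$ objects. Agent $i$ gives weight $w(i,o)\ge0$ to object $o$, and her utility for a bundle $X$ is $u_i(X)=\sum_{o\in X}w(i,o)$. Every agent gives positive weight to some object. An *allocation* $\pi=\langle\pi_1,\dots,\pi_n\rangle$ partitions the objects into *shares*. It is *envy-free* if $u_i(\pi_i)\ge u_i(\pi_j)$ for all $i\ne j$, and *strictly envy-free* if these inequalities are strict.

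Preferences are in the *same order* if the objects can be listed so that every agent's weights are non-increasing. They are *single-peaked* if the objects can be listed so that every agent's weights strictly increase up to her favourite object and strictly decrease afterwards. They are *strict on shares* if no agent is indifferent between two bundles.

**Definition 1** (Beynier et al., 2018). In a *cycle deal*, distinct agents $i_1,\dots,i_k$, with $k\ge2$, each give a possibly empty subset of their share to the next agent, cyclically. An allocation is *$(N,M)$-cycle optimal* if no cycle deal with at most $N$ agents, each giving at most $M$ objects, makes all its participants strictly better off. It is *cycle optimal* if this holds for $N=n$ and $M=m$.

Throughout, $2\le N\le n$ and $M\ge1$.

**Definition 2.** The *Pareto gap* of an allocation $\pi$ with positive utilities is
$$\gamma(\pi)=\max_{\rho}\ \min_i\ \frac{u_i(\rho_i)}{u_i(\pi_i)},$$
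where $\rho$ ranges over all allocations.

This is the usual measure of approximate Pareto-optimality. Envy-free allocations have positive utilities, so their gap is well defined.

Beynier et al. also consider a variant of Definition 1 that excludes weakly improving deals. Our examples satisfy a property stronger than both variants.

**Definition 3.** An allocation is *$(N,M)$-locked* if every cycle deal within these limits that moves an object makes some participant strictly worse off. It is *locked* if this holds for $N=n$ and $M=m$.

Our bounds therefore apply to either variant. Moreover, being locked and being strictly envy-free survive small changes of the weights, and the gap is continuous in the weights. So our envy-free examples can all be given positive weights and preferences strict on shares.

*Notation for upper bounds.* Given an envy-free $\pi$, we scale the weights so that $u_i(\pi_i)=1$ for all $i$. We fix an allocation $\rho$ attaining the gap and put $\alpha=\gamma(\pi)-1$. For $j\neq i$, a nonempty set $\pi_j\cap\rho_i$ is the *parcel* sent by $j$ to $i$. Its *value* is its utility for $i$, and its *cost* is its utility for $j$. We use three facts repeatedly:

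- each parcel has value at most $1$, by envy-freeness;
- the parcels received by an agent have total value at least $\alpha$;
- the parcels sent by an agent have total cost at most $1$.

In particular, $\alpha\le n-1$.

*Notation for examples.* Let $\eta>0$ be small. An *offer of value $x$ from $j$ to $i$* is an object held by $j$, with weight $\eta$ for $j$, weight $x$ for $i$, and weight $0$ for the others. A *private object* has positive weight for its holder only. The *demand graph* has an arc $j\to i$ when $j\ne i$ and $u_i(\pi_j)>0$.

**Observation 1.** *Suppose that all objects have positive weight for their holders. If a cycle deal moves an object and harms nobody, then every participant receives an object of positive weight for her. In particular, the deal follows a cycle of the demand graph.*

Indeed, an agent who gives something must be compensated by her predecessor, who then gives something too, and so on around the cycle.

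## 3. Optimality for all cycle deals

In a cycle, each agent is paid by a single partner. An object is therefore stuck if several partners are needed to pay for it.

**Example 1.** Consider the following weights, with one row per agent.
$$\begin{pmatrix}
\boxed{3}&\dagger2&0&0&\dagger2&0\\
\dagger3&\boxed{1}&\boxed{1}&\dagger\boxed{2}&0&0\\
0&0&\dagger2&0&\boxed{1}&\dagger\boxed{2}
\end{pmatrix}$$
The boxed allocation is strictly envy-free, with utilities $\langle3,4,3\rangle$. No single agent can compensate agent 1 for her object. Agent 2 then has nothing to gain, and so neither has agent 3. The allocation is locked, but the one marked with $\dagger$ gives $\langle4,5,4\rangle$.

Before scaling this example up, let us explain the exponent. Call a stuck object a *key* and its holder a *lender*. A lender with $d$ keys of weight $1/d$ refuses every offer of value less than $1/d$, although all these offers together may be worth about $n/d$. The keys are wanted by $a$ agents, the *starters*, whose objects can give everybody else a utility of $a$. To reach $a$ themselves, the starters need on the order of $a^2$ keys. Solving $a\approx n/d$ and $a^2\approx nd$ gives $a\approx n^{2/3}$. The best constant is obtained by letting $d$ vary among the lenders.

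**Proposition 1.** *For every large $n$, some instance with $n$ agents has a strictly envy-free, locked allocation $\pi$ with*
$$\gamma(\pi)\ge(3n^2/2)^{1/3}-O(n^{1/3}).$$

*Proof.* Put $d_h=\lceil h/3\rceil$ and $r_h=d_1+\dots+d_h$, so that
$$r_h=\frac{h^2}{6}+O(h),\qquad r_1+\dots+r_{h-1}=\frac{h^3}{18}+O(h^2).\tag{1}$$
Form groups $1,\dots,H$, where group $h$ has $d_h$ starters and $r_h$ lenders. Take $H$ as large as $n$ allows, so $H=(18n)^{1/3}+O(1)$. Call the remaining agents *spare*. Let $\eta=n^{-2}$. The objects are as follows.

- For each lender $i$ and starter $k$ of group $h$, agent $i$ holds a key. It has weight $1/d_h$ for $i$, weight $1$ for $k$, and weight $0$ for the others.
- Each starter makes an offer of value $1$ to every member of a lower group and to every spare agent.
- Each lender of group $h$ receives an offer of value $1/(d_h+1)$ from every lender of a lower group.
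- Each agent holds a private object, of weight $\eta$ for a lender and $1+\eta$ otherwise.

Every agent has utility in $(1,1+1/n]$ and values any other share at most $1$. Hence $\pi$ is strictly envy-free.

Suppose that a cycle deal moves an object and harms nobody. By Observation 1 it follows the demand graph, so it avoids the spare agents. Let $h$ be the highest group that it meets. On this cycle, a starter of group $h$ can only be preceded by a lender of group $h$. So the cycle contains a lender $i$ of group $h$. Her predecessor must be a lender of a lower group, and her successor a starter of group $h$. She therefore gives a key of weight $1/d_h$ and receives at most $1/(d_h+1)$, a contradiction.

Now give every key to the starter who wants it, and every offer to its addressee. A spare agent obtains at least $r_H$. A starter of group $h$ obtains at least $(r_H-r_h)+r_h=r_H$. By (1), a lender of group $h$ obtains at least
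$$r_H-r_h+\frac{r_1+\dots+r_{h-1}}{d_h+1}\ge r_H-O(H).$$
Finally, $r_H=(18n)^{2/3}/6+O(n^{1/3})$, and $(18n)^{2/3}/6=(3n^2/2)^{1/3}$. ∎

To show that no example does asymptotically better, we arrange the parcels in a picking sequence. The next lemma is the top trading cycle argument (Shapley and Scarf, 1974), which Beynier et al. apply to single objects.

**Lemma 1.** *If $\pi$ is cycle optimal, the parcels can be ordered so that, whenever an agent sends $f$ before receiving $e$, the value of $e$ is at most the cost of $f$.*

*Proof.* It suffices to show that every nonempty set $F$ of parcels contains one that can be placed first. Suppose not. Then each agent who sends a parcel of $F$ also receives one, and the most valuable one she receives is worth more to her than any parcel of $F$ that she sends. Let her point to the sender of that most valuable parcel. The pointers contain a cycle of distinct agents, and delivering the corresponding parcels makes all of them strictly better off. ∎

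**Proposition 2.** *Every envy-free, cycle optimal allocation $\pi$ satisfies*
$$\gamma(\pi)\le(3n^2/2)^{1/3}+O(n^{5/9}).$$

*Proof.* Put $\beta=n^{5/9}$ and $a=\alpha-\beta$. We may assume $a>0$. Deliver the parcels one at a time in the order of Lemma 1. Call an agent *served* once she has received total value at least $a$. Every agent is eventually served, and we number the agents in the order in which this happens. A parcel is *early* if its sender is not yet served when it is delivered. Let $b_j$ be the total number of early parcels received by $j$.

Consider an early parcel $f$, sent by $j$ at cost $y_f$. Let $z<a$ be the value that $j$ has received before $f$. She has more than $\beta$ still to receive, in fewer than $n$ parcels, each of value at most $y_f$. Hence $y_f>\beta/n$. Each agent therefore sends at most $n/\beta$ early parcels, and
$$\sum_j b_j\le n^2/\beta.\tag{2}$$

Up to and including the parcel that serves her, $j$ receives at most $j-1+b_j$ parcels, because those that are not early come from agents $1,\dots,j-1$. Those delivered after $f$ have total value at least $a-z$. Thus $a-z\le(j-1+b_j)y_f$. If at most $s$ agents are served when $f$ is delivered, we also have $z\le s+b_j$. In that case,
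$$a-s\le(j-1+b_j)\,y_f+b_j.\tag{3}$$

Now let $1\le k\le\lceil a\rceil$. Up to the moment she is served, agent $k$ receives value at most $k-1$ from parcels that are not early. So she receives at least $a-k+1$ early parcels in this period, and (3) holds for each of them with $s=k-1$.

Sum (3) over all these parcels, for all such $k$. Each sender $j$ contributes at most $n/\beta$ parcels, of total cost at most $1$. Using (2),
$$\frac{a^3}{3}\le\sum_{k=1}^{\lceil a\rceil}(a-k+1)^2\le\sum_j(j-1+b_j)+\frac n\beta\sum_jb_j\le\frac{n^2}{2}+\frac{n^2}{\beta}+\frac{n^3}{\beta^2}.$$
Therefore $a^3\le\frac32n^2\,(1+O(n^{-1/9}))$. The result follows from $\gamma(\pi)=a+\beta+1$. ∎

Envy-freeness cannot be replaced here by the next property on the fairness scale of Bouveret and Lemaître (2016). This is the *min-max share* property: each agent can partition the objects into $n$ bundles, none of which she prefers to her share.

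**Example 2.** Let $n=2a+1$, with one starter, $a$ lenders and $a$ *suppliers*. Each lender holds one key, of weight $1$ for herself and the starter and $0$ for the others. The starter makes $a$ offers of value $1$ to each supplier. Each supplier makes an offer of value $1/2$ to each lender. The starter and the suppliers hold private objects of weight $1$.

Outside her share, each agent values only $a$ objects, and she prefers none of them to her share. So the min-max share property holds. Every cycle of the demand graph contains a lender, who cannot be compensated, so the allocation is locked. For small $\eta$, delivering all keys and offers shows that the gap is at least $a/2=(n-1)/4$.

## 4. Bounded cycle deals

We now limit the deals. Short cycles meet a second obstacle, based on the standard circulant digraphs of large girth (see Caccetta and Häggkvist, 1978).

**Example 3** (the ring). Let $a$ be an integer with $0\le a<n/N$. Each agent $j$ holds a private object of weight $1+\eta$, and makes offers of value $1$ to $j+1,\dots,j+a$ modulo $n$. This allocation of $n(a+1)$ objects is strictly envy-free. Delivering the offers multiplies all utilities by a factor that tends to $a+1$ as $\eta\to0$.

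Let $S$ be a set of at most $N$ agents. Since $Na<n$, the demand graph has no cycle within $S$. Order $S$ so that its offers go forward, and give its $t$-th member the multiplier $\lambda=(\eta/2)^t$. For an object $o$ held by $j\in S$ and any other $i\in S$, we have $\lambda_iw(i,o)<\lambda_jw(j,o)$. So every nontrivial redistribution within $S$, cyclic or not, decreases $\sum_{i\in S}\lambda_iu_i$ and harms somebody.

This argument still applies if objects may be divided, and if the zero weights are replaced by small enough positive ones.

For the upper bound we use a theorem of Chvátal and Szemerédi (1983), in the following weak form: a digraph with at most $n$ vertices and minimum in-degree $\delta\ge1$ has a directed cycle of length at most $\lceil2n/\delta\rceil$.

**Lemma 2.** *If a digraph on $n$ vertices has no cycle of length at most $N$, its vertices can be numbered so that each has fewer than $2n/N$ in-neighbours with a larger number.*

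*Proof.* By the theorem, every nonempty induced subgraph has a vertex of in-degree less than $2n/N$. Remove such vertices one at a time, and number them in that order. ∎

**Proposition 3.** *Let $m\ge n$ and $\Lambda=\min\{m,\ n^2+m/M\}$. Over instances with $n$ agents and $m$ objects, the supremum of the gaps of envy-free, $(N,M)$-cycle optimal allocations is*
$$\Theta\Big(\min\Big\{n,\ \frac mn,\ \frac nN+\Lambda^{1/3}\Big\}\Big),$$
*with absolute constants. The lower bound holds for $(N,M)$-locked allocations.*

*Proof. Upper bound.* We know that $\gamma(\pi)\le n$. Also $\gamma(\pi)\le m/n$, since all weights are at most $1$ and some agent has at most $m/n$ objects in $\rho$.

Assume $\alpha>0$. Cut each parcel $P$ into $\lceil|P|/M\rceil$ *lots* of at most $M$ objects. There are at most $\Lambda$ lots. Let $q_i$ be the number of lots addressed to $i$, and put $\theta_i=\alpha/(2q_i)$. A lot from $j$ to $i$ is *small* if its value is at most $\theta_i$, and *costly* if its cost exceeds $\theta_j$.

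Small lots bring each agent at most $\alpha/2$. Agent $j$ sends at most $1/\theta_j$ costly lots, each of value at most $1$. So the costly lots have total value at most $2\Lambda/\alpha$.

Draw an arc $j\to i$ if some lot from $j$ to $i$ is neither small nor costly. Along a cycle of this graph, each agent $i$ can receive more than $\theta_i$ while giving at most $\theta_i$. Hence there is no cycle of length at most $N$, and we number the agents as in Lemma 2.

Agent $k$ receives at most $k-1$ from earlier agents, and at most $2n/N$ from later in-neighbours. All her other lots are small or costly. With $a=\alpha/2-2n/N$, she thus receives at least $a-k+1$ in costly lots. If $a>0$, summing over $k\le\lceil a\rceil$ gives $a^2/2\le2\Lambda/\alpha\le\Lambda/a$. In all cases,
$$\gamma(\pi)\le1+4n/N+2(2\Lambda)^{1/3}.$$

*Lower bound.* It suffices to use at most $m$ objects, since we can add private objects of weight $\eta$. The ring with $a+1=\min\{\lceil n/N\rceil,\lfloor m/n\rfloor\}$ has gap $\Omega(\min\{n/N,m/n\})$. It remains to obtain a gap $\Omega(a)$ for
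$$a=\big\lfloor\tfrac1{10}\min\{n,\ m/n,\ \Lambda^{1/3}\}\big\rfloor .$$
Gaps are at least $1$, so we may assume $a\ge1$, and hence $n\ge10$.

Put $\ell=\min\{a^2,\lfloor n/3\rfloor\}$ and $d=\lceil a^2/\ell\rceil$. Then $\ell\ge a$, $\ell d\le2a^2$ and $ad\le\max\{a,8a^3/n\}$. Take $a$ starters and $\ell$ lenders. The other agents, at least $n/2$ of them, are suppliers.

Each starter has $a$ keys intended for her, each of weight $1$ for her. Deal these $a^2$ keys cyclically to the lenders, starter by starter. Each lender then holds at most $d$ keys, and at most one per starter. A key has weight $1/d$ for its holder, and $0$ for all agents other than its holder and its starter. Each starter makes an offer of value $1$ to each supplier, and everybody holds a private object of weight $2$.

So far there are at most $3an\le0.3\,m$ objects. We add offers to the lenders.

- If $m/M\le n^2$, each lender receives one offer of value $1/(2d)$ from each of $ad$ suppliers. There are enough suppliers, because $a^3\le2n^2/1000$. This adds at most $2a^3\le m/500$ objects.
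- If $m/M>n^2$, each lender receives $dM$ offers of value $1/(2dM)$ from each of $a$ suppliers. Since $\Lambda\le2m/M$, this adds at most $2a^3M\le m/250$ objects.

For $\eta\le1/m$, each agent has utility in $[2,4]$ and values any other share at most $1$. The arcs of the demand graph go from suppliers to lenders, from lenders to starters, and from starters to suppliers. By Observation 1, a harmless cycle deal that moves an object would make a lender give a key. But any $M$ objects of one supplier are worth at most $1/(2d)$ to her. So the allocation is $(N,M)$-locked.

Delivering all keys and offers gives everybody at least $a/2$, so the gap is at least $a/8$. ∎

An allocation is *sequenceable*, that is, obtainable by a picking sequence, exactly when it is $(n,1)$-cycle optimal (Beynier et al., 2018, Proposition 4). The two extreme values of $M$ thus give the following.

**Corollary 1.** *With $m\ge n$ objects, the worst gap of an envy-free sequenceable allocation is $\Theta(\min\{n,m/n,m^{1/3}\})$. With any number of objects, the worst gap of an envy-free $(N,m)$-cycle optimal allocation is $\Theta(n/N+n^{2/3})$.*

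In particular, allowing cycles longer than $n^{1/3}$ improves the guarantee by at most a constant factor.

## 5. Restricted Domains

The examples above need only the keys to be indivisible. Splitting the other objects into many pieces lets us control how the agents rank them.

**Lemma 3.** *Let $\pi$ be strictly envy-free, with all objects of positive weight for their holders. Suppose that some objects are designated as keys, and the agents are partitioned into teams, so that:*

*(i) members of a team give the same weight to each key, and weight $0$ to each other's non-key objects;*

*(ii) every cycle of the demand graph that is not contained in a team has consecutive arcs $j\to i\to k$ (possibly $j=k$) such that $k$ gives weight $0$ to the non-key objects of $\pi_i$, and $u_i(\pi_j)<w(i,o)$ for every key $o\in\pi_i$.*

*Suppose also that, along some list of the keys, every agent's weights are non-decreasing and then non-increasing (respectively, non-increasing). Then, for every $\delta>0$, some single-peaked (respectively, same order) instance with the same agents has a strictly envy-free, locked allocation of gap at least $\gamma(\pi)-\delta$.*

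*Proof. Perturbation.* For small $\varepsilon\in(0,1)$, choose positive weights $w'$ with $w\le w'\le w+\varepsilon$ such that:

- team members still agree on the keys;
- the weights along the list of keys keep their shape;
- no agent is indifferent between two sets of keys.

To do so, add $\varepsilon$ to all non-key weights, and add to each team's key weights a small generic positive vector that has the same shape and peak.

We claim that, under $w'$, every cycle deal that moves something harms somebody, even if fractions of non-key objects may be transferred. Suppose that some such deal harms nobody. Define the *size* of a transfer as the sum of the fractions of objects in it. Let $c>0$ be the least $w$-weight of an object for its holder, and let $C=1+\max w$.

The size that a participant gives is at most $C/c$ times the size she receives. Going around the cycle, all sizes are positive and within a factor $(C/c)^n$ of each other. For $\varepsilon<c\,(c/C)^n$, each participant must therefore receive part of an object of positive $w$-weight for her. Thus the deal follows a cycle of the original demand graph.

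If this cycle is not contained in a team, take $j\to i\to k$ as in (ii). Agent $i$ gives a whole key and receives at most $u_i(\pi_j)+m\varepsilon$. She is harmed when $\varepsilon$ is small.

If the cycle is contained in a team, add up the changes in utility. By (i), the keys contribute $0$, and any transferred fraction of another object contributes a negative amount. So only keys move, and every change is $0$. This is impossible, because each participant exchanges two different sets of keys. The claim follows.

*Splitting.* Number the non-key objects from $1$, and replace the $t$-th by $Q^t$ equal pieces with the same holder. List the pieces in that order, after the keys. All weights are positive, so for large $Q$ every agent's weights on the pieces are non-increasing and smaller than her weights on the keys. By the claim, the allocation is locked.

A last small perturbation removes the ties while keeping the shape. The allocation stays locked and strictly envy-free. Every allocation of the original instance remains available with almost the same utilities, so the gap decreases by less than $\delta$ if the perturbations are small enough. ∎

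**Single-peaked preferences.** This restriction does not change the leading term.

**Proposition 4.** *Proposition 1 holds with single-peaked preferences.*

*Proof.* Modify its construction so that each lender of group $h$ gives weight $1/d_h$ to *all* the keys of group $h$. The allocation stays strictly envy-free, and its gap does not decrease. List the keys by group, and within a group by the starter who wants them. Each agent's key weights are then constant on an interval and zero elsewhere.

Let the lenders of each group form a team, and let every other agent be alone. Condition (i) holds. For (ii), take a cycle not contained in a team, and let $h$ be the highest group on it. As before, it contains a lender of group $h$. It therefore contains such a lender $i$ whose predecessor $j$ is outside her team. Then $j$ is a lender of a lower group, so $u_i(\pi_j)=1/(d_h+1)<1/d_h$. The successor of $i$ belongs to group $h$, and values only keys in $\pi_i$. Lemma 3 applies. ∎

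**Same order preferences.** With a common order, envy-freeness limits the weight of the $t$-th object of any share to $1/t$, for every agent. A lender's $d$ keys can then be worth only about $\ln d$ in total to their recipients. This changes the exponent.

**Proposition 5.** *With same order preferences, every envy-free, $(N,m)$-cycle optimal allocation satisfies*
$$\gamma(\pi)\le1+2n/N+\sqrt n+\sqrt{n\ln n+8n}.$$
*Conversely, there are same order instances with a strictly envy-free, locked allocation of gap at least $(1-o(1))\sqrt{n\ln n}$.*

*Proof. Upper bound.* Put $\theta=n^{-1/2}$. An object $o$ in the parcel from $j$ to $i$ is *good* if $w(j,o)\le\theta/2$ and $w(j,o)\le w(i,o)/2$. Otherwise it is *bad*.

Agent $j$ holds fewer than $2\sqrt n$ objects of weight greater than $\theta/2$ for her, and they come first in her share in the common order. By the remark above, those that she sends have total value at most $1+\ln(2\sqrt n)$. The objects she sends that violate the second condition have total value at most $2$. So the bad objects have total value at most $\frac12n\ln n+4n$.

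Draw an arc $j\to i$ if the good objects sent by $j$ to $i$ have value at least $\theta$. For such an arc, take a minimal set $X$ of these objects with $u_i(X)\ge\theta$. Removing one object leaves value less than $\theta$, and hence cost less than $\theta/2$. Thus $u_j(X)<\theta$. Every cycle of this graph therefore gives a strictly improving deal, so none has length at most $N$. Number the agents as in Lemma 2.

Agent $k$ receives at most $k-1$ from earlier agents, at most $2n/N$ from later in-neighbours, and at most $n\theta=\sqrt n$ in good objects from the others. With $a=\alpha-2n/N-\sqrt n$, she receives at least $a-k+1$ in bad objects. If $a>0$, summing gives $a^2/2\le\frac12n\ln n+4n$, as required.

*Lower bound.* Fix $\delta\in(0,1)$, let $n$ be large, and put
$$a=\lfloor(1-\delta)\sqrt{n\ln n}\rfloor,\quad s=\lceil n/\ln n\rceil,\quad \ell=n-s,\quad d=\lfloor s/a\rfloor-1.$$
Note that $\ln d=(\frac12-o(1))\ln n$. There are $s$ starters, numbered from $1$, and $\ell$ lenders.

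Each lender holds $d$ keys, of *ranks* $1,\dots,d$, and gives weight $1/d$ to every key of the instance. Each starter makes an offer of value $1$ to every later starter, and an offer of value $1/(d+1)$ to every lender. The private objects and $\eta$ are as in Proposition 1.

For $k\le a$, put $q_k=a-k+1$. We assign a rank $t_k$ to each such starter so that
$$\sum_{k:\,t_k=t}q_k\le\ell/t\qquad(1\le t\le d).\tag{4}$$
This can be done greedily. If some starter fitted nowhere, the total already assigned would exceed
$$\sum_{t=1}^d(\ell/t-a)\ge\ell\ln d-s=(\tfrac12-o(1))\,n\ln n,$$
which is more than $\sum_kq_k=a(a+1)/2$.

Starter $k\le a$ gives weight $1/t_k$ to all keys of rank at most $t_k$, and $0$ to the other keys. The remaining starters give weight $0$ to all keys. Nobody values another share above $1$, so the allocation is strictly envy-free. All key weights are non-increasing in the rank.

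By (4), we can give each starter $k\le a$ her own $q_kt_k$ keys of rank $t_k$. Deliver all offers as well. Every starter then obtains at least $a$, and every lender at least $s/(d+1)\ge a$. So the gap is at least $a/(1+1/n)$.

Finally, let the lenders form one team, and let each starter be alone. Condition (i) holds. There is no cycle among the starters, so a cycle not contained in a team has an arc from a starter $j$ to a lender $i$. Here $u_i(\pi_j)=1/(d+1)<1/d$, and the only non-key object of $i$ is private. Hence (ii) holds and Lemma 3 applies. As $\delta$ was arbitrary, the result follows. ∎

The splitting step of Lemma 3 also applies to the ring, with no keys, once its zero weights have been made positive. It gives a strict common order, which is in particular single-peaked. This completes the second row of the table.

**Corollary 2.** *With any number of objects, the worst gap of an envy-free $(N,m)$-cycle optimal allocation is $\Theta(n/N+n^{2/3})$ for single-peaked preferences, and $\Theta(n/N+\sqrt{n\ln n})$ for same order preferences.*

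So the single-peaked collapse to swaps does not extend from objects to bundles. Bilateral exchanges can leave a gap of order $n$, which longer cycles rule out.

## 6. Non-cyclic deals

We finally allow a group to redistribute its objects in any way.

**Definition 4.** An allocation is *$N$-group optimal* if no set of at most $N$ agents can redistribute their objects so that all of them are strictly better off.

We need a small set of agents, each of whom receives enough from the others. Discrepancy methods have been used for the related problem of finding subdigraphs of prescribed order and large minimum degree (Alon et al., 2020; Chen and Wang, 2026; arXiv:2612.16770). The last of these loses an additive term of the order of the square root of the initial degree. We have to go down to constant degree, so we use steps whose error scales with the current degree.

The tool is Theorem 4 of Lovett and Meka (2015), with starting point $0$ and its tolerance sent to $0$ by compactness.

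> Let $v_1,\dots,v_r\in\mathbb R^p$ and $c_1,\dots,c_r\ge0$ satisfy $\sum_te^{-c_t^2/16}\le p/16$. Then some $\xi\in[-1,1]^p$ has at least $p/2$ coordinates in $\{-1,1\}$ and satisfies $|\langle\xi,v_t\rangle|\le c_t\|v_t\|_2$ for all $t$.

**Proposition 6.** *With any number of objects, the worst gap of an envy-free, $N$-group optimal allocation is $\Theta(n/N)$. This also holds for single-peaked and for same order preferences.*

*Proof.* The ring with $a+1=\lceil n/N\rceil$, split as above, gives the lower bound.

For the upper bound, put $C=10^5$. We may assume $\alpha\ge C$. Let $x_{ji}\in[0,1]$ be the value of the parcel from $j$ to $i$, or $0$ if there is none. Decrease these numbers so that $\sum_jx_{ji}=\alpha$ for all $i$. Put $\kappa=Cn/\alpha\ge C$.

We maintain a vector $z\in[0,1]^n$ with $\sum_jz_j=\kappa$, starting from $z_j=C/\alpha$. Let $S$ be its support and $s=|S|$. The *load* $L_i=\sum_jx_{ji}z_j$ is initially $C$. We will keep it in $[C/2,2C]$ for every $i\in S$.

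While $s>4\kappa$, perform the following round. Let $J=\{j\in S:z_j\le2\kappa/s\}$, so that $|J|\ge s/2$. Apply the theorem in $\mathbb R^J$ to the vector $(z_j)_{j\in J}$ with threshold $0$, and to the vectors $v_i=(x_{ji}z_j)_{j\in J}$, for $i\in S$, with threshold $9$. Its hypothesis holds because
$$1+se^{-81/16}\le s/32\le|J|/16.$$
Changing the sign of $\xi$ if necessary, at least $s/8$ of its coordinates equal $-1$.

Replace $z_j$ by $(1+\xi_j)z_j$ for $j\in J$. The sum of $z$ is unchanged. Its entries stay in $[0,1]$, since $z_j<1/2$ on $J$. Its support shrinks to at most $7s/8$ agents.

Before the round, $\|v_i\|_2^2\le(2\kappa/s)L_i\le4C\kappa/s$. So the round changes $L_i$ by at most $18\sqrt{C\kappa/s}$. The values of $s$ at the start of the rounds decrease geometrically and all exceed $4\kappa$. After any number of rounds, the load of an agent still in $S$ has therefore changed by at most
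$$\frac{9\sqrt C}{1-\sqrt{7/8}}<140\sqrt C<C/2.$$
This proves the invariant by induction.

At the end, $S$ is nonempty, $|S|\le4\kappa$, and $\sum_{j\in S}x_{ji}\ge L_i>1$ for all $i\in S$. Delivering the parcels between members of $S$ makes each of them strictly better off. Hence $N<4\kappa$, that is, $\alpha<4Cn/N$. ∎

## 7. Conclusion

For additive preferences, envy-freeness and optimality for all cycle deals together guarantee Pareto-optimality within a factor $(1+o(1))(3n^2/2)^{1/3}$, and no better. Single-peakedness leaves this bound unchanged, while a common order lowers it to $(1+o(1))\sqrt{n\ln n}$. For envy-free allocations in the general domain, cycles give the same worst-case guarantee as arbitrary deals, within a constant factor, up to about $n^{1/3}$ participants. Beyond that size, only non-cyclic deals improve its order.

Several questions remain. Our examples for restricted domains use very many objects, and we do not know the analogue of Proposition 3 in these domains. The second-order term between Propositions 1 and 2 is undetermined. One could also study deals in which each agent may be paid by a bounded number of partners.

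## References

Alon, N., Bang-Jensen, J., Bessy, S., 2020. Out-colourings of digraphs. *Journal of Graph Theory* 93, 88–112.

arXiv:2612.16770, 2026. A square-root bound on the minimum out-degree deficit in prescribed-order subdigraphs.

Bei, X., Lu, X., Manurangsi, P., Suksompong, W., 2021. The price of fairness for indivisible goods. *Theory of Computing Systems* 65.

Beynier, A., Bouveret, S., Lemaître, M., Maudet, N., Rey, S., 2018. Efficiency, sequenceability and deal-optimality in fair division of indivisible goods. arXiv:1807.11919.

Bouveret, S., Lemaître, M., 2016. Characterizing conflicts in fair division of indivisible goods using a scale of criteria. *Autonomous Agents and Multi-Agent Systems* 30.

Brams, S.J., King, D.L., 2005. Efficient fair division: help the worst off or avoid envy? *Rationality and Society* 17.

Caccetta, L., Häggkvist, R., 1978. On minimal digraphs with given girth. *Congressus Numerantium* 21, 181–187.

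Caragiannis, I., Kaklamanis, C., Kanellopoulos, P., Kyropoulou, M., 2012. The efficiency of fair division. *Theory of Computing Systems* 50.

Celine, K.F., Suksompong, W., 2026. Optimizing the envy cycle elimination algorithm. arXiv:2606.02233.

Chen, B., Wang, L., 2026. Prescribed-order subdigraphs with large minimum out-degree. arXiv:2608.09728.

Chvátal, V., Szemerédi, E., 1983. Short cycles in directed graphs. *Journal of Combinatorial Theory, Series B* 35, 323–327.

Damamme, A., Beynier, A., Chevaleyre, Y., Maudet, N., 2015. The power of swap deals in distributed resource allocation. *Proceedings of AAMAS*.

Endriss, U., Maudet, N., Sadri, F., Toni, F., 2006. Negotiating socially optimal allocations of resources. *Journal of Artificial Intelligence Research* 25.

Feldman, A.M., 1973. Bilateral trading processes, pairwise optimality, and Pareto optimality. *Review of Economic Studies* 40.

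Goldman, S.M., Starr, R.M., 1982. Pairwise, $t$-wise, and Pareto optimalities. *Econometrica* 50.

Lipton, R., Markakis, E., Mossel, E., Saberi, A., 2004. On approximately fair allocations of indivisible goods. *Proceedings of EC*.

Lovett, S., Meka, R., 2015. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* 44. Theorem numbering as in arXiv:1203.5747.

Mackenzie, S., Suzuki, M., 2026. When one good is not enough: EF1 and Pareto optimality are not compatible for submodular valuations. arXiv:2607.17811.

Sandholm, T., 1998. Contract types for satisficing task allocation: I. Theoretical results. *AAAI Spring Symposium*.

Shapley, L., Scarf, H., 1974. On cores and indivisibility. *Journal of Mathematical Economics* 1.
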